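# School Bus Regret Minimization on Trees with Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** A fixed number of buses must bring children to a school so as to minimize the maximum *regret*, the amount by which a child's ride exceeds the direct trip. On trees, this problem has a polynomial time approximation scheme if the buses have unlimited capacity. We ask what happens when all buses have the same limited number of seats, and neither a seat nor a bus may be added.

For trees with $n$ vertices and children in total, we give a $(2+\varepsilon)$-approximation in quasi-polynomial time and show that a factor $2-\varepsilon$ is NP-hard. In polynomial time, we obtain a factor $O(\log^{2+\delta}n)$ on trees for every fixed $\delta>0$. On planar graphs of treewidth two, every finite factor is NP-hard.

**Keywords** Vehicle routing · Approximation algorithm · Hard capacities

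## 1 Introduction

A school district usually plans routes for the buses it already owns. Their number and size are then given, and the quality of service is what remains to be optimized. Bock, Grant, Könemann and Sanità [3] studied this task as the *School Bus Problem with Regret minimization* (SBP-R), alongside the *School Bus Problem* (SBP), where regret is bounded and the number of buses is minimized.

For the SBP, capacities are a minor issue: cutting overfull routes into pieces adds only 1 to the approximation factor [3, Lemma 1]. This requires additional buses, so it is not available for the SBP-R, and the known algorithms for that problem assume unlimited capacity. We ask how much harder regret minimization becomes when the seats are counted.

Formally, the input is an undirected graph with non-negative integer edge lengths $d$, a school $s$, a set $W$ of children, and integers $N$ and $C$ with $NC\ge |W|$. The children are listed individually and live at vertices, which they may share. We must choose at most $N$ walks ending at $s$ and assign each child to a walk through its home, with at most $C$ children per walk. The regret of a child $w$ is the length of its ride minus $d(w,s)$, and the maximum regret is to be minimized. We call this the *capacitated SBP-R*. We write $n$ for the total number of vertices and children, and assume without loss of generality that $N,C\le |W|$.

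### 1.1 Our Results

Our main result is a $(2+\varepsilon)$-approximation for the capacitated SBP-R on trees, with running time $n^{(\log n/\varepsilon)^{O(1)}}$. We also show that a factor $2-\varepsilon$ is NP-hard on trees. Hence 2 is the exact threshold for quasi-polynomial time, unless all of NP can be solved in quasi-polynomial time. The factor 2 comes entirely from the last few seats: with capacity $(1+\varepsilon)C$, the same method gets within $1+\varepsilon$ of the optimum for capacity $C$.

We then show that the set-cover relaxation has an unbounded regret gap on trees, and that every finite factor is NP-hard on planar graphs of treewidth two.

Finally, for every fixed $\delta>0$, we give a polynomial time $O(\log^{2+\delta}n)$-approximation on trees. To our knowledge, no approximation guarantee was previously known for the capacitated problem. Whether a constant factor is possible on trees in polynomial time remains open.

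### 1.2 Related Work

For the uncapacitated SBP-R on trees, Bock et al. [3] gave a 13.5-approximation, which Becker and Paul [1] improved to a polynomial time approximation scheme. The framework of [1] handles one load per vehicle, such as regret or the number of clients, and may exceed it by a factor $1+\varepsilon$. We have two loads, and one of them must be respected exactly.

In general graphs, Friggstad and Swamy [8] gave an $O(N^2)$-approximation for the uncapacitated SBP-R and the first constant factor for the SBP. The factor for the SBP with capacities was later reduced to 11 [2] and to 5 [14].

Das, Jain and Kumar [5] obtained a constant factor for min-max tree cover with hard capacities. Their objective is length, so the result gives no bound on regret, which can be zero on long routes.

Our rounding is related to packing splittable items with few parts per bin [4, 6], and our hardness proof rests on the hardness of two parts per bin, due to Chung et al. [4]. The idea that one additional item per bin permits an exact packing appears in the work of Shachnai and Tamir [12]; see also [10]. Our Lemma 3 is a statement of this kind in which a tree restricts the bins an item may use.

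We borrow the notion of a *ticket* from [3]. We also use balanced cluster hierarchies [7], heavy paths [13], and dynamic programming over rounded partial routes [1, 11].

## 2 Preliminaries

Let $T$ be a tree rooted at $s$, and let $T_v$ be the subtree rooted at $v$. The vertices immediately below $v$ are its *successors*; the word "child" always means a passenger. The *trunk* of a bus starting at $a$ is the path from $a$ to $s$. If the bus serves $S\subseteq W$, its *cost* $c(S,a)$ is the total length of the edges that lie on a path from $S$ to $s$ but not on the trunk.

**Proposition 1** *The least maximum regret with which one bus can serve $S\ne\emptyset$ is $2\min_a c(S,a)$.*

*Proof* Follow the trunk from $a$ and traverse every other required edge twice. This walk has length $d(a,s)+2c(S,a)$. Reaching $w$ takes at least $d(a,w)\ge d(a,s)-d(w,s)$, so the regret of $w$ is at most $2c(S,a)$.

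Conversely, let $a$ be the home of the first child to board. From there, the bus traverses every trunk edge at least once and every other required edge at least twice. □

We therefore minimize the *cost of a solution*, which is the largest cost of a bus. An instance is *normal* if all edges have length 1, every vertex has at most two successors, and the children live at distinct leaves. We identify each child with its leaf. A normal instance comes with a positive integer budget $B$, no larger than its number of vertices. A solution is *good* if its cost is at most $B$ and no trunk contains a child.

**Lemma 1** *Let $\alpha\ge1$ and $0<\varepsilon\le1$. Suppose an algorithm finds a solution of cost at most $\alpha B$ on every normal instance with $O(\alpha n^2/\varepsilon)$ vertices that has a good solution. Then polynomially many calls to it give a $(1+2\varepsilon)\alpha$-approximation for inputs of size $n$.*

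*Proof* Using edges of length zero, move each child to a new leaf and make the tree binary. Let $r=O(n)$ be the number of edges. Given a guess $Q>0$ for the optimal cost, put $\mu=\varepsilon Q/r$ and $B=\lceil r/\varepsilon\rceil+r$. Replace each edge $e$ by a path of
$$\min\{\lfloor d(e)/\mu\rfloor,\lfloor\alpha B\rfloor\}+1$$
unit edges. A solution of cost at most $Q$ becomes a good solution. If $B$ exceeds the number of vertices, we pass that number as the budget instead.

Given a solution of new cost at most $\alpha B$, move each start that lies inside a subdivided edge to the lower end of that edge. This does not increase the cost. No path of $\lfloor\alpha B\rfloor+1$ edges is used off a trunk, so the original cost is at most $\mu\alpha B\le(1+2\varepsilon)\alpha Q$.

First try a guess with $(1+2\varepsilon)\alpha Q<1$. Success gives cost zero, and failure shows that the optimum is at least 1. In the latter case, use binary search over the integers. □

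In the algorithms below, instances are normal and $n$ denotes their number of vertices. A *boundary edge* of a vertex set is an edge with exactly one end in the set.

**Lemma 2** *By deleting one edge at a time, $T$ can be split recursively into single vertices so that the recursion has depth $H=O(\log n)$ and every part has at most four boundary edges.*

*Proof* All degrees are at most three. In a part with at most three boundary edges, delete an edge that leaves at most three quarters of the vertices on each side. In a part with four boundary edges, delete an edge that has two of them on each side, so that both new parts have three. The size drops by a constant factor every two levels. □

We fix such a hierarchy and call its $2n-1$ parts *clusters*.

## 3 Capacitated SBP-R on Trees

We first present the $(2+\varepsilon)$-approximation. We then examine the set-cover relaxation and prove the matching hardness result.

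### 3.1 A $(2+\varepsilon)$-Approximation

**Theorem 1** *For $0<\varepsilon<1$, the capacitated SBP-R on trees has a $(2+\varepsilon)$-approximation running in time $n^{(\log n/\varepsilon)^{O(1)}}$. In the same time, one can find at most $N$ routes, each with at most $(1+\varepsilon)C$ children, whose maximum regret is at most $1+\varepsilon$ times the optimum for capacity $C$.*

A dynamic program cannot afford to remember the free seats of every bus. Nor can it round them, since every seat may be needed. We use two ideas:

- We group similar detours into types. For each type, we keep only the number of detours and their exact total number of children.
- These two numbers suffice to seat everybody, provided that a bus makes two detours for each one it had planned.

We begin with the second idea. Consider *tickets* and *slots*, each with a positive integer size and each placed at a vertex. A ticket at $v$ may use the slots in $T_v$. A *distribution* splits every ticket into integer parts and puts them into slots that the ticket may use, so that no slot is overfilled and every slot holds parts of at most two tickets.

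Let $k(v)$ be the number of slots in $T_v$ minus the number of tickets in $T_v$. Let $m(v)$ be the corresponding difference of total sizes.

**Lemma 3** *Suppose that all sizes lie in $[\sigma,\frac54\sigma]$, and that*
$$\sigma k(v)\le m(v)\le\tfrac54\sigma k(v)\tag{1}$$
*at every vertex $v$ carrying a ticket. Then a distribution can be found in polynomial time.*

*Proof* Measure sizes in units of $\sigma$. We use induction on the number of tickets, and more generally allow slot sizes in $[\frac34,\frac32]$.

Take a deepest ticket $X$, of size $q$ at vertex $v$. Let $T_v$ contain $k'+1$ slots, of total size $m'+q$. Adding the other tickets at $v$ back to (1) gives $k'\le m'\le\frac54k'$. In particular, $k'\ge0$. If $k'=0$, the only slot has size $q$, so we put $X$ into it and delete both.

Otherwise, we claim that $T_v$ has two slots of sizes $x\le y$ such that $z=x+y-q$ lies in $[\frac34,\frac32]$. There are three cases.

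- If $q$ lies between the smallest and the largest slot size, take a smallest and a largest slot. Then $x\le z\le y$.
- If all slots are smaller than $q$, take the two largest. Then $z<x$. If $x\ge1$, we have $z\ge2-\frac54$. If $x<1$, the other $k'-1$ slots are smaller than 1, so $z\ge m'-(k'-1)\ge1$.
- If all slots are larger than $q$, take the two smallest. Then $z>y$. If $y\le\frac54$, we have $z\le\frac52-1$. If $y>\frac54$, the other slots exceed $\frac54$, so $z\le m'-\frac54(k'-1)\le\frac54$.

Replace $X$ and the two slots by one slot of size $z$ at $v$. In the original units, its size is an integer. The subtree of any remaining ticket either contains $T_v$ or is disjoint from it, so (1) is preserved. By induction, the new instance has a distribution.

The new slot holds two parts, possibly empty. Together with $X$, they form three items of total size at most $x+y$, each of which may use both old slots. Since $y\le2x$, the smallest item has size at most $(x+y)/3\le x$, and we put it into the slot of size $x$. The middle item has size at most $(x+y)/2\le y$, and we put it into the other slot. The largest item is split over the remaining room in the two slots. □

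Now assume $\varepsilon\le1/20$ and put $\rho=1+\varepsilon$, so that $\rho^3\le\frac54$. A *type* is a pair $\tau=(\lambda,\sigma)$ of integer powers of $\rho$ with $1\le\lambda\le\rho B$ and $\rho^{-1}\le\sigma\le C$. A vertex is *admissible* for $\tau$ if its depth is divisible by $\lceil\varepsilon\lambda\rceil$.

A *plan* consists of at most $N$ buses, each with some slots placed at its start, and a collection of tickets. Here a ticket is a subtree of $T$ with at least one edge, placed at its top vertex, called its *root*. Its size is the number of children it contains, and its length is its number of edges. Every child lies in exactly one ticket. All slots and tickets have types, and $k_\tau,m_\tau$ denote the functions $k,m$ for those of type $\tau$. We require:

(P1) The slots of each bus have total size at most $C$, and their values $\lambda$ sum to at most $\rho B$.

(P2) Slots and tickets of type $(\lambda,\sigma)$ have sizes in $[\sigma,\rho^3\sigma]$. Such tickets have admissible roots and length at most $\rho^2\lambda$.

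(P3) For all $v$ and $\tau=(\lambda,\sigma)$, we have $\sigma k_\tau(v)\le m_\tau(v)\le\rho^3\sigma k_\tau(v)$.

A plan is *strict* if every ticket of type $(\lambda,\sigma)$ has length at most $\rho\lambda$ and size in $[\rho\sigma,\rho^2\sigma]$.

**Lemma 4** *If there is a good solution, then there is a strict plan.*

*Proof* Group the children of each bus by the vertex $z$ at which their paths to $s$ first meet its trunk. Suppose a group has $q$ children, joined to $z$ by a subtree of length $\ell\ge1$. Choose the type with $\ell\le\lambda<\rho\ell$ and $\rho\sigma\le q<\rho^2\sigma$. Extend the subtree upward until its root is admissible, which adds fewer than $\varepsilon\lambda$ edges. This is a ticket, and the bus receives a slot of the same type and size.

The lengths $\ell$ of a bus sum to its cost, which gives (P1). Property (P2) and strictness hold by construction. If a ticket is rooted in $T_v$, then its slot lies in $T_v$. Thus $k_\tau(v)$ and $m_\tau(v)$ are the number and total size of a set of slots of type $\tau$, which gives (P3). □

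**Lemma 5** *If there is a strict plan, then a plan can be found in time $n^{(\log n/\varepsilon)^{O(1)}}$.*

*Proof* We use dynamic programming over the clusters. Totals are kept exactly, and individual tickets are kept approximately.

*States.* Let $U_\tau(v)$ be the set of admissible proper ancestors of $v$ within distance $\rho^2\lambda$. It has $O(1/\varepsilon)$ elements. A *label* of $v$ specifies:

- the number of buses starting in $T_v$, which is at most $N$;
- values $k_\tau(v)$ and $m_\tau(v)$ satisfying (P3);
- for each $\tau$ and $u\in U_\tau(v)$, the number $p_{\tau,u}(v)$ of children in $T_v$ whose ticket has type $\tau$ and root $u$.

All entries are integers in $[0,n^2]$. We put $p_{\tau,u}(v)=0$ for all other $u$.

The part of a ticket inside a cluster is described by a *record* $(\tau,u,F,\hat\ell,\hat q)$. Here $\tau$ and $u$ are the type and root of the ticket, and $F$ is the set of boundary edges it uses. We require $u\in U_\tau(v)$ for the lower end $v$ of each edge in $F$. The numbers $\hat\ell$ and $\hat q$ estimate how many of its non-root vertices and children lie in the cluster. Each estimate is zero or a power of $1+\gamma$, where $\gamma=\Theta(\varepsilon/H)$ satisfies $(1+\gamma)^H\le\rho$.

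A *state* of a cluster consists of labels for the lower ends of its boundary edges and a multiset of at most $n$ records with $F\ne\emptyset$.

*Single vertices.* For the cluster $\{v\}$, enumerate the labels of $v$ and its successors, and the multiset of records. Keep the resulting state if the following conditions hold.

1. Each record has the exact estimates (0 or 1), and its set $F$ contains the edge above $v$ if and only if $u\ne v$. If $v$ is a child, there is exactly one record.
2. For $u\in U_\tau(v)$, the entry $p_{\tau,u}(v)$ is the sum of the corresponding entries of the successors, plus 1 if $v$ is a child whose record has type $\tau$ and root $u$.
3. Some set of buses starting at $v$, with slots obeying (P1) and (P2), accounts for the remaining entries of the label. That is, these entries arise by summing over the successors, adding these buses and their slots, and subtracting the tickets rooted at $v$. The number of such tickets of type $\tau$ is read from the records. Their total size is the sum of $p_{\tau,v}$ over the successors.

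To test the last condition, list the vectors of slot counts and total sizes per type that one bus can have, and add up to $N$ of them by repeated addition.

*Merging.* Let two clusters be joined by an edge $e$. Take a state of each, with the same label for the lower end of $e$. Pair all records using $e$ on one side with those on the other, so that paired records agree in $\tau$ and $u$. For each pair, unite the sets $F$, remove $e$, add the estimates and round them up. If $F$ becomes empty, the ticket is complete. We then require
$$\hat\ell\le\rho^2\lambda\qquad\text{and}\qquad\rho\sigma\le\hat q\le\rho^3\sigma,$$
and drop the record. Records that do not use $e$ are carried over.

*Correctness.* Every estimate lies between the true value and $(1+\gamma)^H\le\rho$ times that value. Hence a strict plan passes all tests.

Conversely, consider any computation that reaches the cluster $T$. The paired records glue together into subtrees. By condition 1, each subtree has the root named in its records, and every child lies in exactly one subtree. The tests on completed tickets give (P2). By conditions 2 and 3 and induction from the leaves, all labels are exact. Thus (P1) and (P3) hold as well.

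*Running time.* There are $(\log n/\varepsilon)^{O(1)}$ label entries and distinct records per cluster. A pairing is determined by the number of pairs formed from each two distinct records. All states and transitions can therefore be enumerated in the stated time. □

*Proof of Theorem 1* Suppose there is a good solution, and compute a plan by Lemmas 4 and 5. Apply Lemma 3 to each type. By (P1), no bus receives more than $C$ children. For each slot, the bus visits at most two tickets, both rooted on its trunk and of length at most $\rho^2\lambda$. Its cost is therefore at most $2\rho^3B$.

For the second statement, (P3) implies $k_\tau(v)\ge0$. Proceeding bottom-up, we can thus give every ticket its own slot of the same type below its root. Each bus then has cost at most $\rho^3B$ and, by (P2), at most $\rho^3C$ children.

Both statements follow from the reduction in Lemma 1, after scaling $\varepsilon$. □

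### 3.2 Gap of the Set-Cover Formulation

The relaxation studied in [3] covers the children fractionally by sets that one bus can serve. It bounds the number of buses within a constant factor, but it gives no such control over regret.

**Proposition 2** *There are trees on which the set-cover relaxation has a solution with $N$ buses and regret zero, while the optimal regret is arbitrarily large.*

*Proof* Take two paths leaving $s$, each with children at distances $M$, $M+1$ and $M+2$. Let $C=2$ and $N=3$. Giving weight $\frac12$ to each of the six pairs on a common path covers all children with regret zero. In an integral solution, some bus serves both paths and has regret at least $2M$. □

### 3.3 Hardness of Approximation

**Theorem 2** *For every fixed $\varepsilon>0$, the capacitated SBP-R on trees is NP-hard to approximate within $2-\varepsilon$. On planar graphs of treewidth two, it is NP-hard to decide whether regret zero is possible. Both statements hold with positive edge lengths and at most one child per vertex.*

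*Proof* We reduce from 3-Partition, which is strongly NP-complete [9]. We are given integers $a_1,\dots,a_{3t}\in(A/4,A/2)$ with sum $tA$, and must decide whether they can be divided into groups of sum $A$. Put $C=tA+1$ and $N=3t$. Create $3t$ *large sites*, the $i$-th with $C-a_i$ children, and $t$ *small sites* with $A$ children each. There are exactly $NC$ children.

In a yes-instance, bus $i$ takes all of large site $i$ and $a_i$ children from the small site of its group.

Conversely, suppose every bus serves at most two sites. View the buses as edges or loops on the sites. Consider a component with large sites indexed by $I$, with $r$ small sites, and with $b$ buses. All buses are full, so
$$(b-|I|)\,C=rA-\sum_{i\in I}a_i .$$
The right side is smaller than $C$ in absolute value, so both sides vanish. Connectivity gives $b\ge|I|+r-1$, hence $r\le1$. If $r=0$, the component would be empty. Thus the components divide the numbers into groups of sum $A$.

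For the first statement, join each site to $s$ by an edge of length $M=\lceil 2C/\varepsilon\rceil$, and attach its children to it by unit edges. A yes-instance has cost at most $M+C$. In a no-instance, some bus serves three sites and has cost at least $2M>(2-\varepsilon)(M+C)$.

For the second statement, use unit edges and add a hub $h$. Each small site is an $h$–$s$ path whose $A$ inner vertices are its children. Each large site is a pendant path of children attached to $h$. This graph is planar and has treewidth at most two. The solution above for a yes-instance has regret zero. Conversely, a bus with regret zero follows a shortest path from its first child, so it serves at most two sites. □

## 4 A Polynomial Time $O(\log^{2+\delta}n)$-Approximation on Trees

To reach polynomial time, we fix the tickets in advance and charge each child a price for its share of a detour. A dynamic program then chooses the starts of the buses. It keeps the number of children exact and simplifies its states by slightly raising prices. Throughout, $0<\delta\le1$.

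At each vertex, among the successors that are not children, choose one with a largest subtree, if there is any. The edge to it is *heavy*, and all other edges are *light*. A path to $s$ has at most $L=\lfloor\log_2n\rfloor+1$ light edges. The components formed by the heavy edges, including single vertices, are the *heavy paths*.

The *gate* of a child $w$ is the highest vertex within distance $B$ of $w$ that is the upper end of a light edge on the path from $w$ to $s$. It exists because the edge at $w$ is light. For a gate $u$, let $u^+$ be the highest vertex on its heavy path within distance $B$ of $u$. A bus is *eligible* for $u$ if it starts in $T_{u^+}$.

**Lemma 6**

(i) *A bus can reach all gates for which it is eligible at total cost at most $(L+1)B$.*

(ii) *In a good solution, each bus is eligible for the gates of its children.*

(iii) *For a bus of a good solution, let $D_u$ be the set of edges joining $u$ to its children with gate $u$. Then $|D_u|\le2B$ and $\sum_u|D_u|\le2LB$.*

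*Proof* (i) The trunk meets at most $L+1$ heavy paths. Each gate in question lies on one of them, either on the trunk or at most $B$ below the lowest trunk vertex of that path.

(ii) Let the path from a child with gate $u$ meet the trunk at $z$, which is within distance $B$ of the child. If $z\in T_u$, we are done. Otherwise, the choice of $u$ implies that all edges between $u$ and $z$ are heavy, so $z\in T_{u^+}$.

(iii) The set $D_u$ has at most $B$ edges off the trunk. It has at most $B$ edges on the trunk, since its height is at most $B$. If it has any trunk edge, then $u$ is the upper end of a light trunk edge, which happens for at most $L$ gates. Finally, an edge $e$ lies in $D_u$ only if $u$ is the upper end of a light edge on the path from the lower end of $e$ to $s$. So each edge off the trunk is counted at most $L$ times. □

Let $\beta=\max\{2,\lceil(\log_2n)^\delta\rceil\}$ and $\pi_g=\beta^g/n$. Let $G$ be the least index with $\pi_G\ge2B$. Then $\pi_G<2\beta B$ and $G=O(\log_\beta n)$.

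We form tickets in rounds $g=0,\dots,G$. In round $g$, we look for a gate $u$, a power of two $\lambda\in[1,4B]$, and a set of at least $\lambda/\pi_g$ remaining children with gate $u$ that can be joined to $u$ by at most $\lambda$ edges. This is a standard tree knapsack computation. We remove these children as a *$(g,\lambda)$-ticket* placed at $u^+$, give each of them *class* $g$ and *price* $\pi_g$, and repeat as long as possible. In round $G$ a single child qualifies, so no child remains at the end.

Put $\Pi=4\beta LB(G+1)$.

**Lemma 7** *In a good solution, the children of each bus have total price at most $\Pi$.*

*Proof* Class 0 contributes at most 1. For $g\ge1$ and $D_u\ne\emptyset$, let $\lambda$ be the power of two with $|D_u|\le\lambda<2|D_u|$. After round $g-1$, fewer than $\lambda/\pi_{g-1}$ children of the bus with gate $u$ remain. Those of class $g$ therefore have total price at most $2\beta|D_u|$. Sum over $u$ and $g$, using Lemma 6(iii). □

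A *fractional solution* consists of at most $N$ buses and a fractional assignment of every child to buses eligible for its gate. Each bus must receive at most $C$ children, of total price at most $4\Pi$.

**Lemma 8** *A fractional solution can be turned into a solution of cost at most $13\Pi$ in polynomial time.*

*Proof* For each bus and class, round the assigned amount up to an integer. Use these numbers, together with $C$ for each bus, as capacities in a flow network. Flow integrality gives an integral assignment to eligible buses. Each bus has at most $C$ children, of total price at most $4\Pi+\sum_g\pi_g\le5\Pi$.

Fix $(g,\lambda)$ and let $q=\lceil\lambda/\pi_g\rceil$. If a bus has $r$ children from $(g,\lambda)$-tickets, place $\lceil r/q\rceil$ slots at its start, each of size at most $q$ and of total size $r$. No slot is larger than any $(g,\lambda)$-ticket, and $m(v)\ge0$ at every vertex carrying such a ticket.

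We show by induction that these two properties guarantee a distribution. Take a deepest ticket, at $v$. Select slots of $T_v$ in non-increasing order of size until their total first reaches the size of the ticket, and let $z$ be the excess. If $z=0$, fill these slots and delete them with the ticket.

Otherwise, at least two slots were selected, and all selected slots are larger than $z$. Replace them and the ticket by one slot of size $z$ at $v$. Both properties are preserved. By induction, the new slot receives at most two parts. Put these into two different selected slots, and spread the ticket over the remaining room.

With this distribution, the $(g,\lambda)$-tickets cost the bus at most $2\lambda(r/q+1)\le2\pi_gr+2\lambda$, once it has reached their gates. Summing and applying Lemma 6(i), its cost is at most
$$10\Pi+16B(G+1)+(L+1)B\le13\Pi. \qquad\square$$

It remains to find a fractional solution. A *profile* is a vector $(p_0,\dots,p_G)$ of non-negative real amounts, one per class, whose total is an integer at most $n$. An *upgrade* moves amounts to higher classes. Put $\theta=1/(2H)$.

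**Lemma 9** *A family of* canonical *profiles can be listed in time $n^{O(1/\delta)}$ such that every profile can be upgraded to a canonical one in two steps. The first step moves a total amount of at most $G/(10n)$. The second raises the total price of the contents of each class by a factor of at most $1+\theta$.*

*Proof* The zero profile is canonical. For any other profile, let $h_0$ be the least class with $p_{h_0}\ge1/(10n)$. It exists since $G+1\le10n$. The first step moves the contents of all lower classes to $h_0$.

For the resulting profile, put $\Lambda_g=\pi_gp_g$. For $h_0<h\le G+1$, let $M_h$ be $\max_{g<h}\Lambda_g$ rounded down to an integer power of two. This sequence is non-decreasing and lies in $[1/(20n^2),\,2\beta n^2]$.

In the second step, take $h=G,\dots,h_0+1$ in this order. Round the current amount in class $h$ up to a multiple of
$$\Delta_h=\frac{\theta M_h}{G\pi_h},$$
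taking the difference from a class $g<h$ with $\Lambda_g\ge M_h$. The amount moved has new price at most $\theta\Lambda_g/G$ and is not moved again. Hence class $g$ gives away at most $\theta p_g$ in total, and the price of its contents rises by at most $\theta\Lambda_g$.

The result is determined by its total, by $h_0$, by the sequence $(M_h)$, and by the multiples of $\Delta_h$. There are $2^{O(G+\log n)}$ sequences. Since $\Lambda_h<2M_{h+1}$, there are at most $(4G/\theta)M_{h+1}/M_h$ choices for the multiple in class $h$. The product of these bounds telescopes, so the number of possible results is at most
$$(4G/\theta)^G\,n^{O(1)}=(\log n)^{O(G)}\,n^{O(1)}=n^{O(1/\delta)}.$$
We list the profiles given by all these choices. □

**Lemma 10** *If there is a good solution, then a fractional solution can be found in time $n^{O(1/\delta)}$.*

*Proof* We send the children to the buses through a shallow acyclic network. Each vertex $v$ has a *source*, holding the children of the tickets placed at $v$, and a *sink*, representing the buses starting at $v$. Each cluster $K$ has a *bundle* $\mathrm{in}(K)$, and a bundle $\mathrm{out}(K,f)$ for each boundary edge $f$ leading down from it. There are at most $10n$ bundles.

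The arcs of a cluster $\{v\}$ go from the source of $v$ to its sink and to each $\mathrm{out}(\{v\},f)$, and from $\mathrm{in}(\{v\})$ to the sink. If $K$ is split by the edge $e$ into an upper part $K_1$ and a lower part $K_2$, its arcs are:

- $\mathrm{out}(K_j,f)\to\mathrm{out}(K,f)$, for $j=1,2$ and each $f\ne e$ leading down from $K_j$;
- $\mathrm{out}(K_1,e)\to\mathrm{out}(K,f)$, for each $f$ leading down from $K_2$;
- $\mathrm{out}(K_1,e)\to\mathrm{in}(K_2)$;
- $\mathrm{in}(K)\to\mathrm{in}(K_j)$, for $j=1,2$.

The source of $v$ reaches the sink of $a$ exactly when $a\in T_v$. Indeed, by induction along a path, anything in $\mathrm{out}(K,f)$ comes from a vertex above $f$, and anything in $\mathrm{in}(K)$ comes from an ancestor of all of $K$. Conversely, let $a\in T_v$ with $a\neq v$. Go through the growing clusters that contain $v$ but not $a$, using the edges by which the $v$–$a$ path leaves them. Then go through the in-bundles of the shrinking clusters that contain $a$ but not $v$. This route uses at most $2H$ bundles.

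We seek a flow of classified amounts that empties all sources, may be upgraded at bundles, and leaves each bundle with a canonical profile. At most $N$ buses are placed. A sink with $b$ buses may receive an amount of at most $bC$, of total price at most $4b\Pi$. Given such a flow, divide the contents of each sink equally among its buses. Upgrades never lower a price, so this is a fractional solution.

*Existence.* Route each child to the start of its bus in the good solution, as Lemma 6(ii) permits. Every bundle then has an integer total. Apply Lemma 9 to the bundles in topological order, moving the same proportion of every child's share within a class.

The shares ever moved by a first step have total amount at most $G$, so their final price is at most $G\pi_G\le\Pi$. The remaining share of each child has final price at most $(1+\theta)^{2H}<3$ times the child's original price. By Lemma 7, a sink with $b\ge1$ buses receives price at most $3b\Pi+\Pi\le4b\Pi$. Other sinks receive nothing.

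*Computation.* A state of a cluster consists of the number of buses starting in it and a canonical profile for each of its at most five bundles. All arcs entering a given bundle belong to one cluster, and so do all arcs leaving it. The flow conditions can therefore be checked separately for each cluster $K$, given the states of $K$ and its parts.

The check is a linear program. The arcs of $K$ must carry away exactly the contents of their tails, and the amounts arriving at each bundle must admit an upgrade to its profile. For a single vertex, the bounds at the sink must also hold. Otherwise, the numbers of buses in the two parts must add up to that of $K$.

We compute the feasible states bottom-up. At the top, we require at most $N$ buses and the zero profile for $\mathrm{in}(T)$. By Lemma 9, this takes time $n^{O(1/\delta)}$. □

**Theorem 3** *For every fixed $0<\delta\le1$, the capacitated SBP-R on trees has an $O(\log^{2+\delta}n)$-approximation running in time $n^{O(1/\delta)}$.*

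*Proof* On a normal instance with a good solution, Lemmas 10 and 8 give cost at most $13\Pi=O(\beta LG)\,B=O(\log^{2+\delta}n)\,B$.

For an arbitrary input of size $n$, apply Lemma 1 with $\varepsilon=1$ and $\alpha=\kappa\log^{2+\delta}n$. The normal instances have $O(\alpha n^2)$ vertices, so the factor just obtained is at most $\alpha$ when the constant $\kappa$ is large enough. □

## References

1. Becker, A., Paul, A.: A framework for vehicle routing approximation schemes in trees. In: WADS (2019). arXiv:1807.04308
2. Blauth, J., Traub, V., Vygen, J.: Improving the approximation ratio for capacitated vehicle routing. Math. Program. **197** (2023). arXiv:2011.05235
3. Bock, A., Grant, E., Könemann, J., Sanità, L.: The school bus problem on trees. Algorithmica **67**, 49–64 (2013)
4. Chung, F., Graham, R., Mao, J., Varghese, G.: Parallelism versus memory allocation in pipelined router forwarding engines. Theory Comput. Syst. **39** (2006)
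5. Das, S., Jain, L., Kumar, N.: A constant factor approximation for capacitated min-max tree cover. arXiv:1907.08304 (2019)
6. Epstein, L., van Stee, R.: Improved results for a memory allocation problem. Theory Comput. Syst. **48** (2011)
7. Frederickson, G.N.: Data structures for on-line updating of minimum spanning trees, with applications. SIAM J. Comput. **14** (1985)
8. Friggstad, Z., Swamy, C.: Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. In: STOC (2014). arXiv:1311.6024
9. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
10. Golubchik, L., Khanna, S., Khuller, S., Thurimella, R., Zhu, A.: Approximation algorithms for data placement on parallel disks. ACM Trans. Algorithms **5** (2009)
11. Jayaprakash, A., Salavatipour, M.R.: Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension. In: SODA (2022)
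12. Shachnai, H., Tamir, T.: On two class-constrained versions of the multiple knapsack problem. Algorithmica **29** (2001)
13. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. Syst. Sci. **26** (1983)
14. Zhao, J., Xiao, M.: Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802 (2026)
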